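# Gibbs Approximation of Random-Direction Optimization Algorithms on Convex Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected random-direction finite-difference algorithm with constant stepsize $\epsilon$ and difference width $\delta$. The constraint set is an arbitrary convex body. The objective is concave, of class $C^3$, and falls off at least polynomially from its maximizer, and the noises in the two observations do not cancel. Under moment, mean-square continuity, and mixing conditions, with $\delta$ a suitable power of $\epsilon$, we show that the law of the iterate after a transient is approximated by an explicit Gibbs measure, uniformly over all convex sets. The maximizer may be any point of the constraint set, and the Hessian may be singular. The result gives the exact order of the fluctuations in every direction. For a $C^4$ objective with quadratic falloff and $\delta=\epsilon^{1/6}$, the approximation error is $O(\epsilon^{1/12-\eta})$ for every $\eta>0$.

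**Key Words.** Stochastic approximation, random directions, constraints, rates of convergence, Gibbs measures.

## 1. Introduction

This paper concerns the error of an algorithm that Yin, Zhang, Yan, and Boukas (Ref. 1) proposed for tuning threshold controls. Their Theorem 3.3 gives a linear diffusion limit for $(\theta_n-\theta^*)/\epsilon^{1/3}$ when $\delta=\epsilon^{1/6}$. It requires an interior optimum $\theta^*$ and a nonsingular Hessian, and it assumes tightness of the normalized errors. However, a storage or budget limit often places the optimal thresholds on the boundary. The error can then have different orders in different directions, and no single normalization describes it.

We first recall what is known. For interior optima, asymptotic normality is treated by Spall (Ref. 2), by Kushner and Yin (Ref. 3), and, with common random numbers, by Chen, Lai, Li, and Zhang (Ref. 4). Error bounds for finite-difference methods with dependent noise appear in Refs. 5–6. Quantitative distributional approximations for unconstrained constant-step recursions appear in Ref. 7.

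For boundary optima, Buche and Kushner (Ref. 8) obtained reflected linear diffusion limits. Davis, Drusvyatskiy, and Jiang (Ref. 9) proved normality of averaged projected gradient iterates along a smooth active manifold. For nonlinear programs, they require independent active gradients and strict complementarity, and the components normal to the manifold vanish in their limit. Ye and Na (Ref. 10) proved normality for a derivative-free method with regular equality constraints.

A second line of work concerns Gibbs measures. Maryak and Chin (Ref. 11) observed that the noise of a random-direction method can act as annealing noise. Projected recursions with injected Gaussian noise are compared with reflected Langevin diffusions in Refs. 12–14. Low-temperature Gibbs measures with a boundary mode are studied in Ref. 15.

Our main result is Theorem 3.2. Put $\tau=\epsilon/\delta^2$. Under Conditions (A1)–(A4) below, and after a transient,
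$$\sup_{C\ \mathrm{convex}}|P(\theta_n\in C)-\pi_\epsilon(C)|\to0,\qquad \pi_\epsilon(d\theta)\propto e^{2J_\delta(\theta)/\sigma^2\tau}\,1_H(\theta)\,d\theta,$$
with an explicit error bound. Here $H$ is the constraint set, $\sigma^2>0$ is the noise level, and $J_\delta$ is the concave objective plus a linear bias term. No smoothness of $\partial H$, independence of active gradients, strict complementarity, or nonsingular Hessian is needed.

The distance above is invariant under affine maps, so the result covers all normalizations at once. We also couple $\theta_n$ with a sample from $\pi_\epsilon$ to within $o(\tau)$. For $\delta=\epsilon^{1/6}$, this is $o(\epsilon^{2/3})$, the square of the scale in Ref. 1. To our knowledge, these conclusions are new. In return, we require moments of all orders and a quantitative mixing condition, which Ref. 1 does not.

The algorithm in Ref. 1 is defined with two observation noises, which are later taken to be equal. We keep them distinct. With equal noises and a strongly concave objective, our Proposition 3.1 shows that no random fluctuation survives on the scale $\epsilon^{1/3}$; compare Eq. (18) of Ref. 1.

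The proof uses perturbed Lyapounov functions (Ref. 3), Tanaka's comparison of reflected paths (Ref. 16) as applied in Refs. 12–13, and Sakhanenko's strong approximation (Ref. 17). These tools alone do not suffice. For $\delta=\epsilon^{1/6}$, one comparison over a relaxation time gives an error of about $\epsilon^{5/12}$, whereas $\pi_\epsilon$ can be as thin as $\epsilon^{2/3}$. We therefore restart the comparison on geometrically shrinking windows, and we run the diffusion on a random clock that absorbs the fluctuations of the noise amplitude. The final self-bounding step follows a device used for multivariate Berry–Esseen bounds (Ref. 18).

Section 2 describes the algorithm. Section 3 states the conditions and proves the results. Section 4 gives examples, and Section 5 records what remains open.

## 2. Formulation

We wish to maximize a long-run average profit $J(\theta)$ over thresholds $\theta\in H\subset\mathbb R^r$. For a fixed $T>0$, a measurable function $G$, and two exogenous noise processes $\xi^\pm(\cdot)$, the observations are values of
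$$\hat G_n^\pm(\theta)=\frac1T\int_{nT}^{(n+1)T}G(\theta,\xi^\pm(t))\,dt.$$
Starting from $\theta_0\in H$, the algorithm is
$$\theta_{n+1}=\Pi_H(\theta_n+\epsilon Y_n),\qquad Y_n=\frac{\Delta_n}{2\delta}\big[\hat G_n^+(\theta_n+\delta\Delta_n)-\hat G_n^-(\theta_n-\delta\Delta_n)\big].\tag{1}$$
Here $\Pi_H$ is the nearest-point projection and $\Delta_n$ is a random direction.

**Example 2.1.** Suppose that $r$ unreliable machines follow hedging-point policies (Ref. 19). In steady state, the inventory of product $i$ is $\theta_i-\xi_i(t)$, where the shortfall $\xi_i(\cdot)$ does not depend on $\theta$. With holding and backlog costs $c^\pm>0$,
$$G(\theta,\xi)=-\sum_i\big[c^+(\theta_i-\xi_i)^++c^-(\theta_i-\xi_i)^-\big].$$
A minimum level $\underline\theta>0$ and a shared warehouse of size $W>r\underline\theta$ give $H=\{\theta:\theta_i\ge\underline\theta,\ \sum_i\theta_i\le W\}$. The processes $\xi^\pm$ come from two independent simulation runs.

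Let $\mathcal F_n$ be generated by $\{\xi^\pm(t),t<nT;\ \Delta_j,j<n\}$. Let $E_n$ be the corresponding conditional expectation, computed from a regular conditional distribution. A prime denotes transposition. For the maximizer $\theta^*$, put
$$S_n=\tfrac12(\hat G_n^++\hat G_n^-),\qquad D_n=\tfrac12[\hat G_n^+(\theta^*)-\hat G_n^-(\theta^*)].$$

## 3. Asymptotic Properties of the Algorithm

### 3.1. Convergence of the Recursive Algorithm

We use the following conditions.

**(A1)** $H$ is compact and convex, with nonempty interior. The $\Delta_n$ are i.i.d., uniform on $\{-1,1\}^r$, and independent of $(\xi^+,\xi^-)$.

**(A2)** $J$ is $C^3$ on a compact convex neighborhood $\mathcal O$ of $H$ and is concave on $H$. For some $\theta^*\in H$, $c_0>0$, and $\alpha\ge2$,
$$J(\theta^*)-J(\theta)\ge c_0|\theta-\theta^*|^\alpha,\qquad\theta\in H.$$

**(A3)** $\delta=\epsilon^\gamma$, where $(\alpha-1)/(4\alpha-2)\le\gamma<1/2$.

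**(A4)** There are $\sigma>0$ and random variables $L_n\ge1$, with $\sup_nEL_n^q<\infty$ for every $q$, such that w.p.1, for all $n$ and all $\theta,\tilde\theta\in\mathcal O$,
$$|\hat G_n^\pm(\theta)|\le L_n,\qquad E_n|\hat G_n^\pm(\theta)-\hat G_n^\pm(\tilde\theta)|^2\le L_n|\theta-\tilde\theta|,$$
$$\sum_{k\ge n}\big[\operatorname{Lip}(E_nS_k-J)+|E_nD_k^2-\sigma^2|\big]\le L_n.$$
Here $\operatorname{Lip}$ is the Lipschitz constant on $\mathcal O$.

**Remark 3.1.** For $\alpha=2$, (A3) allows $\delta=\epsilon^{1/6}$.

To illustrate (A4), let $(\xi^+,\xi^-)$ be stationary, with $E\hat G_n^\pm=J$ and $\sigma^2=ED_0^2>0$. Suppose that its $\beta$-mixing coefficients decay faster than every power, and that the supremum and Lipschitz norms of $\hat G_0^\pm$ have all moments. Coupling the $k$th observation with a copy independent of $\mathcal F_n$ bounds the $L^q$ norm of the $k$th summand by a multiple of $\beta((k-n)T)^{1/2q}$. Hence (A4) holds.

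Jumps are also allowed. With i.i.d. observation intervals, $G$ may contain a term $1_{\{\xi_1\le\theta_1\}}$ if $\xi_1$ has a bounded density.

From now on, $\theta^*=0$ and $\epsilon$ is small. The letter $K$ denotes constants independent of $\epsilon$, the time indices, and the initial point. They may depend on the exponent $\eta$ introduced later. Put
$$\tau=\epsilon/\delta^2,\quad h=\epsilon/\delta,\quad\rho=\tau^{1/\alpha},\quad t_*=\rho^2/\tau,\quad N_\epsilon=\lceil4t_*\epsilon^{-1}\log^3(1/\epsilon)\rceil.$$
Thus $h$ is the size of a step, $\rho$ will bound the error, and $t_*$ is the relaxation time. Note that
$$h=\tau\delta,\qquad h^2=\epsilon\tau,\qquad t_*\ge1,\qquad\delta^2\le\tau/\rho=\rho^{\alpha-1}.\tag{2}$$

Let $\omega$ be a concave nondecreasing modulus of continuity for the third derivatives of $J$, chosen with $\omega(s)\ge s$. Put $\bar\omega=\omega(\delta+\rho)$, which tends to zero. Define
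$$\bar b=\tfrac16E\big\{\Delta_0\nabla^3J(0)[\Delta_0,\Delta_0,\Delta_0]\big\},\qquad J_\delta(\theta)=J(\theta)+\delta^2\bar b'\theta,$$
$$\nabla_\delta f(\theta)=\delta^{-1}2^{-r}\sum_{\Delta\in\{-1,1\}^r}\Delta f(\theta+\delta\Delta).$$
Taylor's formula and the concavity of $\omega$ give
$$|\nabla_\delta J-\nabla J|\le K\delta^2,\qquad|\nabla_\delta J(\theta)-\nabla J_\delta(\theta)|\le K\delta^2\bar\omega\,(1+|\theta|/\rho).\tag{3}$$

By the symmetry of $\Delta_n$, we have $E_nY_n=\nabla_\delta(E_nS_n)(\theta_n)$. Set $\Gamma_n=\sum_{k\ge n}\nabla_\delta(E_nS_k-J)$. Then
$$E_nY_n=\nabla_\delta J(\theta_n)+\Gamma_n(\theta_n)-E_n\Gamma_{n+1}(\theta_n),\tag{4}$$
and (A4) gives, on $H$,
$$|\Gamma_n|+|E_nY_n|\le KL_n,\qquad\operatorname{Lip}\Gamma_n\le KL_n/\delta,\qquad|\theta_{n+1}-\theta_n|\le\epsilon|Y_n|\le KhL_n.\tag{5}$$

**Theorem 3.1.** Under (A1)–(A4),
$$E|\theta_n|^2\le K(e^{-c_0\epsilon n/t_*}+\rho^2).$$
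In particular, $E|\theta_n|^2\le K\rho^2$ for $n\ge N_\epsilon/2$.

**Proof.** Concavity gives $\theta'\nabla J(\theta)\le J(\theta)-J(0)\le-c_0|\theta|^\alpha$. Let $F$ be either $\nabla_\delta J$ or $\nabla J_\delta$. By (2) and (3), $|F-\nabla J|\le K\rho^{\alpha-1}$. Young's inequality and the bound $|\theta|^\alpha\ge|\theta|^2/t_*-\tau$ yield
$$2\theta'F(\theta)\le-c_0|\theta|^2/t_*+K\tau,\qquad\theta\in H.\tag{6}$$

Let $V_n=|\theta_n|^2+2\epsilon\theta_n'\Gamma_n(\theta_n)$. Since the projection is nonexpansive, (4) gives
$$E_nV_{n+1}-V_n\le2\epsilon\theta_n'\nabla_\delta J(\theta_n)+\epsilon^2E_n|Y_n|^2+2\epsilon E_n\big[\theta_{n+1}'\Gamma_{n+1}(\theta_{n+1})-\theta_n'\Gamma_{n+1}(\theta_n)\big].$$
By (5), the last two terms total at most $K\epsilon\tau E_n(L_n^2+L_nL_{n+1})$. Hence
$$E_nV_{n+1}-V_n\le-c_0\epsilon|\theta_n|^2/t_*+R_n,\qquad R_n\ge0,\quad ER_n\le K\epsilon\tau.\tag{7}$$
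Also, $|EV_n-E|\theta_n|^2|\le K\epsilon$. Thus $EV_{n+1}\le(1-c_0\epsilon/t_*)EV_n+K\epsilon\tau$, and iteration completes the proof. □

### 3.2. Rate of Convergence

We compare (1) with the normally reflected diffusion in $H$,
$$dz=\nabla J_\delta(z)\,dt+\sigma\sqrt\tau\,dB-d\zeta.\tag{8}$$
Here $B$ is a standard Brownian motion, $\zeta$ has locally bounded variation, and $d\zeta$ is an outer normal to $H$ at $z$. Equation (8) has a unique strong solution (Ref. 16). Its semigroup $\mathcal P_t$ preserves the probability measure
$$\pi_\epsilon(d\theta)\propto\exp\{2J_\delta(\theta)/\sigma^2\tau\}\,1_H(\theta)\,d\theta;\tag{9}$$
see Refs. 12–13.

We also use the following case of the theorem in Ref. 17.

*Sakhanenko's theorem.* Let $X_1,\dots,X_p$ be independent and centered, with $|X_j|\le1$. They can be coupled with independent centered Gaussian variables $\tilde X_j$ of the same variances so that, for an absolute constant $c>0$,
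$$E\exp\Big\{c\max_{k\le p}\Big|\sum_{j\le k}(X_j-\tilde X_j)\Big|\Big\}\le1+p.\tag{10}$$

Call a quantity *negligible* if it is $O(\epsilon^q)$ for every $q$, uniformly in the time indices, sets, and initial points involved. Write $X\prec x$ if $P(X>\epsilon^{-\eta}x)$ is negligible for every $\eta>0$. Then $L_n\prec1$, and the relation is preserved by maxima over polynomially many indices.

For a set $C$, put
$$C^s=\{x:\operatorname{dist}(x,C)\le s\},\qquad C^{-s}=\{x:\operatorname{dist}(x,\mathbb R^r\setminus C)>s\}.$$
Both are convex if $C$ is. All sets below are Borel.

The first three lemmas are standard in nature. We prove them because the dependence on $\tau$ matters.

**Lemma 3.1.**

(a) For convex $C$, $\pi_\epsilon(C^s\setminus C^{-s})\le Ks/\tau$.

(b) Under $\pi_\epsilon$, the variable $\mathcal E=2(\max_HJ_\delta-J_\delta)/\sigma^2\tau$ is stochastically dominated by a Gamma$(r,1)$ variable.

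**Proof.** (a) Let $f$ be the density of $\pi_\epsilon$, so that $\int_H|\nabla f|\le K/\tau$. Let $H$ contain the ball with center $x^\circ$ and radius $R$. The divergence theorem applied to $(x-x^\circ)f(x)$ gives $R\int_{\partial H}f\le K/\tau$. Consequently, the maximum of $f$ on a line, integrated over all lines parallel to a coordinate axis, is at most $K/\tau$.

Let $v$ range over the $2r$ signed coordinate vectors of length $3s\sqrt r$. If $x+v\in C^s$ for every $v$, then $C^s$ contains the ball of radius $3s$ about $x$, and convexity gives $x\in C^{-s}$. Hence $C^s\setminus C^{-s}$ is covered by the sets $\{x\in C^s:x+v\notin C^s\}$. Each of these meets every line parallel to $v$ in length at most $|v|$. This proves (a).

(b) Let $V(s)$ be the volume of $\{\theta\in H:\mathcal E\le s\}$. By the Brunn–Minkowski inequality, $V^{1/r}$ is concave, so $s^{1-r}\,dV/ds$ is nonincreasing. The law of $\mathcal E$ is proportional to $e^{-s}dV(s)$. Apart from a possible atom at zero, it therefore has a nonincreasing density relative to the Gamma law. □

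**Lemma 3.2.** For measurable $f:H\to[0,1]$ and $x,y\in H$,
$$|\mathcal P_tf(x)-\mathcal P_tf(y)|\le\frac{|x-y|}{2\sigma\sqrt{\tau t}},\qquad|\mathcal P_tf(x)-\pi_\epsilon f|\le\frac{K(|x|+\rho)}{\sqrt{\tau t}}.\tag{11}$$
Moreover, $\sup_x|\mathcal P_tf(x)-\pi_\epsilon f|$ is negligible for $t\ge\frac12t_*\log^3(1/\epsilon)$.

**Proof.** We use coupling by change of measure (Ref. 20). Let $z$ solve (8) from $x$. Let $\tilde z$ start from $y$, with the same $B$ and the additional drift $(z(s)-\tilde z(s))/(t-s)$. Concavity and normal reflection give
$$d|z-\tilde z|^2\le-2|z-\tilde z|^2ds/(t-s).$$
Thus the additional drift is bounded by $|x-y|/t$, and $\tilde z(t)=z(t)$. Removing it by Girsanov's theorem costs relative entropy at most $|x-y|^2/(2\sigma^2\tau t)$. Pinsker's inequality gives the first bound.

By Itô's formula and (6), $E|z(t)|^2\le K(e^{-c_0t/t_*}+\rho^2)$. Hence $\int|y|^2\pi_\epsilon(dy)\le K\rho^2$, and integrating the first bound in $y$ gives the second.

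Finally, let $t_1=(2/c_0)t_*\log(1/\epsilon)$. The moment estimate and the second bound give $|\mathcal P_{2t_1}f-\pi_\epsilon f|\le K\sqrt{t_*/t_1}\le1/4$ on $H$. So $\mathcal P_{2t_1}$ halves the oscillation of any bounded function. Iteration proves the last assertion. □

**Lemma 3.3.**

(a) Let $x(s)=x(0)+F(s)-\zeta(s)$ be a right-continuous path in $H$. Suppose that $\zeta(0)=0$, $\zeta$ is right-continuous and of bounded variation, and $d\zeta(s)$ is an outer normal at $x(s)$. If $\sup|F|\le w\le R/2$, then the total variation of $\zeta$ and $\sup|x-x(0)|$ are at most $Kw$.

(b) Let $t=\epsilon p\le2\tau$, with $p\ge1$. Then $\max_{j\le p}|\theta_{m+j}-\theta_m|\prec\sqrt{\tau t}$. The same bound holds for the displacement of (8) during a time $s\prec t$ that is independent of $B$.

**Proof.** (a) By convexity, $H$ contains a ball of radius $2w$ whose center $\hat x$ satisfies $|\hat x-x(0)|\le Kw$. Put $y=x-F-\hat x$. Then $dy=-d\zeta$, and
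$$d|y|^2\le-2y'd\zeta\le-2w|d\zeta|.$$
The variation of $\zeta$ is therefore at most $|y(0)|^2/2w\le Kw$.

(b) A projected recursion, interpolated as a step function, has the form in (a). By (5) and Burkholder's inequality, the partial sums of $\epsilon Y_j$ over $p$ steps are $\prec h\sqrt p+\epsilon p\le K\sqrt{\tau t}$. The drift and Brownian terms of (8) satisfy the same bound. Apply (a). □

We now introduce the random clock. Put
$$c_n=D_n^2/\sigma^2,\qquad s_n=\epsilon\sum_{j<n}c_j,\qquad g_n=\sum_{k\ge n}E_n(c_k-1).$$
The variables $c_n-1+g_{n+1}-g_n$ are martingale differences with bounded second moments, and $|g_n|\le KL_n$. Doob's and Chebyshev's inequalities give
$$E\max_{j\le p}|s_{m+j}-s_m-\epsilon j|^2\le K\epsilon^2p,\qquad P(s_{m+p}-s_m<\epsilon p/2)\le K/p.\tag{12}$$
Also, $s_{m+p}-s_m\prec\epsilon p$.

Let $\mathcal H_m$ be generated by the entire paths of $\xi^\pm$ and by $\{\Delta_j,j<m\}$. The whole clock is $\mathcal H_m$-measurable.

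**Lemma 3.4.** Let $m\ge N_\epsilon/2$ and $1\le p\le N_\epsilon$. Put $t=\epsilon p$, $a=\sqrt{t/\tau}$, and, for $\eta>0$,
$$\Lambda=\sqrt{\tau t}\,\Big[\epsilon^{-\eta}(\delta+\rho+\delta/a)^{1/2}+\bar\omega\sqrt{t/t_*}\Big].$$
On an extension of the probability space, there is a Brownian motion $B$ independent of $\mathcal H_m$ with the following property. If $z$ solves (8) with $z(0)=\theta_m$, and $\chi_j=|\theta_{m+j}-z(s_{m+j}-s_m)|$, then
$$E\chi_p^2\le K\Lambda^2,\qquad P\big(\max_{j\le p}\chi_j>x\big)\le K\Lambda^2/x^2\quad(x>0).$$

**Proof.** Define an intermediate recursion by $x_m=\theta_m$ and
$$x_{n+1}=\Pi_H\big(x_n+h\Delta_nD_n+\epsilon c_n\nabla J_\delta(x_n)\big).\tag{13}$$

*Step 1: Comparison of (1) and (13).* Let $e_n=\theta_n-x_n$ and $f_n=\epsilon Y_n-h\Delta_nD_n-\epsilon c_n\nabla J_\delta(x_n)$. Then $|e_{n+1}|\le|e_n+f_n|$. By (A4) and Theorem 3.1,
$$E|f_n|^2\le Kh^2E[L_n(|\theta_n|+\delta)]+K\epsilon^2\le K\epsilon\tau(\delta+\rho).$$
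Put
$$\varphi_n(\theta,x)=(\theta-x)'[\Gamma_n(\theta)-g_n\nabla J_\delta(x)],\qquad\tilde V_n=|e_n|^2+2\epsilon\varphi_n(\theta_n,x_n).$$
Using (4), $E_n\Delta_nD_n=0$, and $E_nc_n=1+g_n-E_ng_{n+1}$, we obtain
$$\begin{aligned}E_n\tilde V_{n+1}-\tilde V_n\le{}&2\epsilon e_n'[\nabla_\delta J(\theta_n)-\nabla J_\delta(x_n)]+E_n|f_n|^2\\&+2\epsilon E_n|\varphi_{n+1}(\theta_{n+1},x_{n+1})-\varphi_{n+1}(\theta_n,x_n)|.\end{aligned}$$
By (5) and $|x_{n+1}-x_n|\le KhL_n^2$, the mean of the last term is at most $K\epsilon(h+\tau\|e_n\|_2)$.

Let $\mu=\tau\bar\omega/\rho$, so that $\mu\ge\tau$. By (2), (3), and Theorem 3.1, $\|\nabla_\delta J(\theta_n)-\nabla J_\delta(\theta_n)\|_2\le K\mu$. Therefore,
$$\begin{gathered}E_n\tilde V_{n+1}-\tilde V_n\le2\epsilon e_n'[\nabla J(\theta_n)-\nabla J(x_n)]+\tilde R_n,\\\tilde R_n\ge0,\qquad E\tilde R_n\le K\epsilon[\mu\|e_n\|_2+\tau(\delta+\rho)].\end{gathered}\tag{14}$$
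The term containing $\nabla J$ is nonpositive by concavity.

Let $\bar e$ be the supremum of $\|e_\nu\|_2$ over $(\mathcal F_n)$-stopping times $\nu\in[m,m+p]$. It is finite because $H$ is bounded. Since $\|L_\nu\|_2\le K\sqrt p$,
$$|E\tilde V_\nu-E|e_\nu|^2|\le K\epsilon\sqrt p\,\bar e=K\delta\sqrt{\tau t}\,\bar e.$$
Optional stopping in (14), with $\tilde V_m=0$, gives
$$\bar e^2\le K(\delta\sqrt{\tau t}+\mu t)\bar e+K\tau t(\delta+\rho).$$
As $\mu t=\sqrt{\tau t}\,\bar\omega\sqrt{t/t_*}$, we get $\bar e\le K\Lambda$. Stopping when $|e_n|$ first exceeds $x$ gives $P(\max_n|e_n|>x)\le K\Lambda^2/x^2$.

*Step 2: Comparison of (13) and (8).* Shift the clock so that $s_m=0$. Steps with $D_n=0$ move neither $x_n$ nor the clock, and may be deleted.

Given $\mathcal H_m$, the variables $\Delta_{n,i}D_n$ for $n\ge m$ are independent and centered, with variances $\sigma^2c_n$. Divide them by $1\vee\max_n|D_n|$, which is $\prec1$, and apply (10) independently in each coordinate. Choose the couplings measurably in $(D_n)$, and interpolate by Brownian bridges.

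All coordinates have the same clock. We therefore obtain a process $B$ that is a standard Brownian motion given $\mathcal H_m$, with
$$\max_n\ \sup_{s_n\le s\le s_{n+1}}\Big|h\sum_{j=m}^{n-1}\Delta_jD_j-\sigma\sqrt\tau B(s)\Big|\prec h.\tag{15}$$

Put $\bar x(s)=x_n$ on $[s_n,s_{n+1})$, and let $\bar\zeta$ be the accumulated projection terms of (13). Define
$$y(s)=\int_0^s[\nabla J_\delta(\bar x)-\nabla J_\delta(z)]\,du-\bar\zeta(s)+\zeta(s).$$
By (15), $w:=\sup_{s\le s_{m+p}}|\bar x-z-y|\prec h$. Concavity and normal reflection give $(\bar x-z)'dy\le0$. Hence
$$\sup|y|^2\le2\sup_s\int_{(0,s]}y'dy\le2w\operatorname{TV}(y),$$
where $\operatorname{TV}$ denotes total variation on $[0,s_{m+p}]$.

Divide the $p$ steps into at most $1+t/\tau$ blocks, each of at most $\lceil\delta^{-2}\rceil$ steps. On each block, the inputs of both $\bar x$ and $z$ oscillate by $\prec\min\{\sqrt{\tau t},\tau\}$. Lemma 3.3(a) then gives $\operatorname{TV}(y)\prec t+\sqrt{\tau t}$. Consequently,
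$$\sup|\bar x-z|^2\prec h^2+h(t+\sqrt{\tau t})\le2\tau t(\delta+\delta/a).$$
Since $H$ is bounded, $E\sup|\bar x-z|^2\le K\Lambda^2$. Combining this with Step 1 proves the lemma. □

We can now prove the main result.

**Theorem 3.2.** Assume (A1)–(A4), and let $n=n(\epsilon)\ge N_\epsilon$.

(i) For every $\eta>0$ and all small $\epsilon$,
$$\sup_{C\ \mathrm{convex}}|P(\theta_n\in C)-\pi_\epsilon(C)|\le K\epsilon^{-\eta}(\delta+\rho)^{1/2}+K\omega(\delta+\rho)^{1/2}.\tag{16}$$
In particular, the left side tends to zero. If $J\in C^4$, $\alpha=2$, and $\delta=\epsilon^{1/6}$, it is $O(\epsilon^{1/12-\eta})$.

(ii) There are random variables $\Theta_\epsilon$ with law $\pi_\epsilon$ such that $(\theta_n-\Theta_\epsilon)/\tau\to0$ in probability.

(iii) For each $M>0$, there are stationary solutions $z_\epsilon$ of (8) such that
$$\max_{0\le j\le Mt_*/\epsilon}|\theta_{n+j}-z_\epsilon(\epsilon j)|/\rho\to0\quad\text{in probability}.$$

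**Proof.** Denote the left side of (16) by $d$. Define
$$p_k=2^k\lceil1/\delta\rceil,\quad m_k=n-p_k,\quad t_k=\epsilon p_k,\quad a_k=\sqrt{t_k/\tau},\quad\ell_k=\epsilon^{-\eta}a_k\tau.$$
Then $\delta\le a_0^2\le2\delta$. Let $\bar k$ be the first index for which
$$t_{\bar k}\ge t_*\min\{1/\bar\omega,\ \log^3(1/\epsilon)\}.$$
We have $\bar k=O(\log(1/\epsilon))$ and $m_{\bar k}\ge N_\epsilon/2$. For any set $C$, introduce the random functions
$$u_k=u_k^C=\mathcal P_{s_n-s_{m_k}}1_C.$$
They depend on the noise paths but not on the directions.

*Step 1: The longest window.* By (12), $s_n-s_{m_k}\ge t_k/2$ except with probability $K/p_k$, and $\sum_k1/p_k\le2\delta$. If the minimum defining $\bar k$ is $1/\bar\omega$, use the second bound in (11) and Theorem 3.1. Otherwise, use the last assertion of Lemma 3.2. In both cases,
$$|Eu_{\bar k}(\theta_{m_{\bar k}})-\pi_\epsilon(C)|\le K\bar\omega^{1/2}.\tag{17}$$

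*Step 2: Consecutive windows.* For $k<\bar k$, apply Lemma 3.4 to the $p_k$ steps from $m_{k+1}$ to $m_k$. Call the endpoint of the diffusion $Z_k$. Its Brownian motion is independent of the clock and of $\theta_{m_{k+1}}$, so the semigroup property gives
$$Eu_{k+1}(\theta_{m_{k+1}})=Eu_k(Z_k).$$
We claim that
$$|E[u_k(\theta_{m_k})-u_k(Z_k)]|\le\frac K{p_k}+K\sqrt{b_k}\,\frac{\|\theta_{m_k}-Z_k\|_2}{\sqrt{\tau t_k}},\tag{18}$$
where $b_k=1$ if $a_k>1$, and $b_k=P(\theta_n\in C^{\ell_k}\setminus C^{-\ell_k})$ if $a_k\le1$.

For $a_k>1$, this follows from (11) and (12). Suppose that $a_k\le1$. By Lemma 3.3(b), both $\theta_{m_k}$ and $Z_k$ lie at distance $\prec a_k\tau$ from $\theta_n$. So does the endpoint of an independent diffusion started at either point and run for time $s_n-s_{m_k}$.

On the event $\{\theta_n\notin C^{\ell_k}\setminus C^{-\ell_k}\}$, the function $1_C$ is constant on the ball of radius $\ell_k$ about $\theta_n$. This event thus contributes a negligible amount to the left side of (18). On its complement, use (11), (12), and the Cauchy–Schwarz inequality. This proves (18).

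Now sum (18), using Lemma 3.4 and $b_k\le1$. The terms containing $\bar\omega$ form a geometric series:
$$\sum_{k<\bar k}\bar\omega\sqrt{t_k/t_*}\le K\bar\omega^{1/2}.$$
Together with (17), this yields
$$|Eu_0^C(\theta_{m_0})-\pi_\epsilon(C)|\le K\epsilon^{-\eta}\sum_{k<\bar k}\Big(\delta+\rho+\frac{\delta b_k}{a_k}\Big)^{1/2}+K\bar\omega^{1/2}.\tag{19}$$

*Step 3: The shortest window.* The displacement bound from Step 2 also shows that, up to negligible errors,
$$Eu_0^{C^{-\ell_0}}(\theta_{m_0})\le P(\theta_n\in C)\le Eu_0^{C^{\ell_0}}(\theta_{m_0}).\tag{20}$$

*Step 4: Proof of (i).* If $C$ is convex and $a_k\le1$, the set defining $b_k$ is a difference of nested convex sets. Lemma 3.1(a) gives $b_k\le K\epsilon^{-\eta}a_k+2d$. Hence, for every convex $C$ and every $k$,
$$\delta b_k/a_k\le K\epsilon^{-\eta}\delta+2d\sqrt\delta.$$
Apply (19) to the convex sets $C^{\pm\ell_0}$ in (20), and use Lemma 3.1(a) once more. Absorbing $\bar k$ into a power of $\epsilon^{-\eta}$, we obtain
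$$d\le K\epsilon^{-2\eta}\big[(\delta+\rho)^{1/2}+(d\sqrt\delta)^{1/2}\big]+K\bar\omega^{1/2}.$$
The term containing $d$ on the right is at most $d/2+K\epsilon^{-4\eta}\sqrt\delta$. Since $\eta$ is arbitrary, (16) follows. For $J\in C^4$, take $\omega$ linear.

*Step 5: Proof of (ii).* For an arbitrary set, use $b_k\le1$ and $a_k\ge\sqrt\delta$ in (19). For small $\eta$, (20) gives
$$P(\theta_n\in C)\le\pi_\epsilon(C^{\ell_0})+o(1)$$
uniformly in $C$. By Strassen's coupling theorem, there is $\Theta_\epsilon$ with law $\pi_\epsilon$ and $P(|\theta_n-\Theta_\epsilon|>\ell_0)\to0$. Finally, $\ell_0/\tau\to0$.

*Step 6: Proof of (iii).* Apply Lemma 3.4 with $m=n$ and $p=\lceil Mt_*/\epsilon\rceil$. For small $\eta$, we have $\Lambda=o(\rho)$. Generate $\Theta_\epsilon$ from $\theta_n$ by independent randomization, and let $z_\epsilon$ solve (8) from $\Theta_\epsilon$ with the same $B$.

This solution is stationary. By concavity, its distance from the solution in Lemma 3.4 never exceeds $|\Theta_\epsilon-\theta_n|$, which is $o(\rho)$ in probability. Thus (iii) holds with $s_{n+j}-s_n$ in place of $\epsilon j$.

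To remove the clock, fix $s$ and put $X(t)=|z_\epsilon(t)-z_\epsilon(s)|^2$ for $t\ge s$. Concavity gives
$$(z_\epsilon(t)-z_\epsilon(s))'\nabla J_\delta(z_\epsilon(t))\le\max_HJ_\delta-J_\delta(z_\epsilon(s)).$$
Let $\Xi=K\tau[1+\mathcal E(z_\epsilon(s))]$. By Itô's formula, $dX\le\Xi\,dt+d\mathcal M$ for a martingale $\mathcal M$ with $d\langle\mathcal M\rangle\le\Xi X\,dt$. Applying Itô's formula to $X^2$ and using Lemma 3.1(b), we get
$$EX(t)^2\le K(t-s)^2E\,\Xi^2\le K\tau^2(t-s)^2.$$
Kolmogorov's criterion shows that $z_\epsilon(t_*\cdot)/\rho$ is equicontinuous in probability on bounded intervals. By (12), the two clocks differ uniformly by $o(t_*)$ in probability. This proves (iii). □

Convexity and concavity are needed only near $\theta^*$ if, as in Ref. 1, convergence is assumed.

**Corollary 3.1.** Let $H$ be any compact set, with $\Pi_H$ a measurable nearest-point map. Suppose that (A1)–(A4) hold for $H_0=H\cap\{|\theta|\le R_0\}$, for some $R_0>0$, and that $\theta_{n_\epsilon}\to0$ in probability. Define (8) and (9) on $H_0$, and let $n=n_\epsilon+N_\epsilon$. Then the left side of (16) tends to zero, and (ii) and (iii) hold.

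**Proof.** Let $\tilde\theta$ be the algorithm on $H_0$ started at time $n_\epsilon$ from $\Pi_{H_0}\theta_{n_\epsilon}$. The preceding proofs apply to it, because (A4) is uniform in time and the initial point is $\mathcal F_{n_\epsilon}$-measurable.

Let $\nu$ be the first time that $|\tilde\theta|>R_0/2$, truncated at $n_\epsilon+2N_\epsilon$. Optional stopping in (7) gives
$$E|\tilde\theta_\nu|^2\le E|\tilde\theta_{n_\epsilon}|^2+K\epsilon\sqrt{N_\epsilon}+K\epsilon\tau N_\epsilon\to0.$$
All steps are $\prec h$. With probability tending to one, the two projections, and hence the two algorithms, therefore agree throughout this interval. □

Suppose that $\theta^*$ is interior, $A=\nabla^2J(\theta^*)$ is negative definite, and $\delta=\epsilon^{1/6}$. Rescaling (8) then gives the equation $du=(Au+\bar b)\,dt+\sigma\,dB$, which has the form found in Ref. 1. Its stationary law is $N(-A^{-1}\bar b,-\sigma^2A^{-1}/2)$. In general, the correct normalization is a matrix.

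**Corollary 3.2.** Under the conditions of Theorem 3.2, let $\bar\theta_\epsilon$ and $\Sigma_\epsilon$ be the mean and covariance of $\pi_\epsilon$. Then $\Sigma_\epsilon^{-1/2}(\theta_n-\bar\theta_\epsilon)$ is tight as $\epsilon\to0$. Every weak limit is log-concave, with mean zero and identity covariance.

**Proof.** The measure $\pi_\epsilon$ is log-concave, and the log-concave laws with mean zero and identity covariance form a weakly compact set. The left side of (16) is invariant under invertible affine maps. □

Finally, we consider common random numbers, for which $D_n=0$.

**Proposition 3.1.** Assume (A1)–(A4) with $\alpha=2$, except that $D_n\equiv0$ and $\sigma=0$. Let $J$ be strongly concave on $H$, and let $\theta^\delta$ maximize $J_\delta$ over $H$. Then
$$E|\theta_n-\theta^\delta|^2\le K\tau\bar\omega=o(\tau),\qquad n\ge N_\epsilon.$$

**Proof.** Theorem 3.1 did not use $\sigma>0$. In (13), take $c_n=1$, $g_n=0$, and the constant solution $x_n=\theta^\delta$. The derivation of (14) remains valid for $n\ge N_\epsilon/2$, with $\mu=\sqrt\tau\,\bar\omega$.

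By strong concavity, the term containing $\nabla J$ is at most $-c\epsilon|e_n|^2$ for some $c>0$. Also, $|E\tilde V_n-E|e_n|^2|\le\frac12E|e_n|^2+K\epsilon^2$. Young's inequality gives
$$E\tilde V_{n+1}\le(1-c\epsilon/3)E\tilde V_n+K\epsilon\tau\bar\omega.$$
Iterate from $\lceil N_\epsilon/2\rceil$. □

## 4. Examples

By Theorem 3.2, a limit law can be found by changing variables in (9). Throughout this section, (A1)–(A4) are assumed, $n\ge N_\epsilon$, and $\kappa=2/\sigma^2$.

**Example 4.1 (Smooth constraints, possibly degenerate).** Let $\alpha=2$ and $\delta=\epsilon^{1/6}$. Let $H=\{\theta:q_i(\theta)\le0\text{ for all }i\}$, for finitely many convex $C^2$ functions $q_i$ that are all negative at some point. At $\theta^*=0$, put
$$v=\nabla J,\qquad A=\nabla^2J,\qquad v_i=\nabla q_i,\qquad Q_i=\nabla^2q_i.$$
Let $I_+$ be the set of active indices at which some Lagrange multiplier is positive, and let $I_0$ contain the other active indices. Put $\mathcal N=\operatorname{span}\{v_i:i\in I_+\}$, and write
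$$\theta_n=\epsilon^{1/3}u+\epsilon^{2/3}y,\qquad u\in\mathcal N^\perp,\quad y\in\mathcal N.$$
Then $(u,y)$ converges in distribution to the law with density proportional to
$$\exp\{\kappa(v'y+\tfrac12u'Au+\bar b'u)\}\tag{21}$$
on the set
$$v_i'u\le0\quad(i\in I_0),\qquad v_i'y+\tfrac12u'Q_iu\le0\quad(i\in I_+).\tag{22}$$

To verify this, first average multipliers to obtain $v=\sum_{I_+}\lambda_iv_i$ with every $\lambda_i>0$. There is $u\in\mathcal N^\perp$ with $v_i'u<0$ for all $i\in I_0$. Otherwise, Gordan's theorem would place a nontrivial nonnegative combination of these $v_i$ in $\mathcal N$, and a small perturbation of $\lambda$ would be a multiplier that is positive somewhere on $I_0$. The strictly feasible point gives $y\in\mathcal N$ with $v_i'y<0$ for all $i\in I_+$. Hence (22) has positive volume, and equality in any of its constraints holds only on a null set.

Taylor's formula now shows that $\exp\{\kappa[J_\delta-J(0)]/\tau\}1_H$, in the new variables, converges almost everywhere to (21) restricted to (22). On $H$, convexity gives $v_i'y\le0$ for $i\in I_+$, so $v'y\le-c|y|$ for some $c>0$. Averaging the bound $J(\theta)-J(0)\le v'\theta$ with (A2) gives, for a smaller $c$,
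$$[J_\delta(\theta)-J(0)]/\tau\le K-c(|y|+|u|^2).$$
Dominated convergence and (16) prove the assertion.

In Example 2.1, suppose that the shortfalls have positive $C^1$ densities on $(0,\infty)$. Suppose also that only the warehouse constraint is active, with multiplier $\lambda>0$. Then the rescaled unused space $\epsilon^{-2/3}(W-\sum_i\theta_{n,i})$ is asymptotically exponential with mean $\sigma^2/2\lambda$. It is asymptotically independent of the tangential error, which is Gaussian on the scale $\epsilon^{1/3}$.

With nonunique multipliers, the tangential error need not be Gaussian. Take $r=3$ and $J=\theta_2+\theta_3-|\theta|^2/2$, with the constraints $\theta_2\le0$, $\theta_3\le0$, $\theta_1^2+\theta_2+\theta_3\le0$, and $|\theta|^2\le1$. Integrating out $y$ shows that $\epsilon^{-1/3}\theta_{n,1}$ has limiting density proportional to
$$(1+\kappa u^2)\,e^{-3\kappa u^2/2}.$$

**Example 4.2 (A continuum of rates).** Let $r=2$, $J=\theta_2$, and $H=\{\theta_2\le-|\theta_1|^\beta,\ |\theta|\le1\}$, where $1\le\beta\le2$. Then (A2) holds with $\alpha=2$, although the Hessian vanishes. For $\delta=\epsilon^{1/6}$, the pair
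$$(\epsilon^{-2/(3\beta)}\theta_{n,1},\ \epsilon^{-2/3}\theta_{n,2})$$
has limiting density proportional to $e^{\kappa y}1_{\{y\le-|u|^\beta\}}$. Thus every rate between $\epsilon^{1/3}$ and $\epsilon^{2/3}$ occurs.

## 5. Concluding Remarks

When the observation noises do not cancel, random directions make the leading noise isotropic, and its amplitude acts only as a clock. This is why one explicit measure describes the algorithm on every convex constraint set.

We do not know whether the exponent $1/2$ in (16) is optimal, or whether second moments suffice for the qualitative conclusions. Constraint sets that are nonconvex near the optimum are not covered. The noise is exogenous, so a plant whose state depends on earlier threshold values would need a further argument.
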